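# The Size of Closure-Based Hypotheses for Relational Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closure-based Winnow replaces the $N$ conjunctive features of a relational vocabulary by a lattice of closed features, with one nonnegative weight per congruence class. We determine how much this representation can save in the worst case, whatever procedure chooses the lattice and the weights. The lower bounds use one unary predicate per rule and, when there are several variables, one binary predicate. With $k$ variables, a theory of two rules and three of its examples already force $N/8^k$ closed features. Now fix $k$, the maximum arity, the number $r\ge2$ of rules and a bound $d\ge 2k$ on the number of objects per example. For large vocabularies, the optimal worst-case size is $N^{1-\Theta(1/(rd))}$. For one variable and $d\ge 3$, the saving in the exponent is $(4/3+o(1))\,(1-(1-1/r)^{1/(d-1)})$ as $rd\to\infty$. Finally, for suitable constants $r$ and $d$ and an explicit distribution, size $N^{1-\varepsilon}$ is needed even to beat random guessing by a fixed amount. This last bound also holds for arbitrary inclusion-exclusion formulas with nonnegative feature weights.

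## 1 Introduction

Multiplicative online algorithms can learn over very large feature spaces with few mistakes. If a vocabulary generates $n$ atoms, then Littlestone's Winnow [9], run over all $N=2^n$ existentially quantified conjunctions, learns a theory of $r$ rules with $O(rn)$ mistakes. The difficulty is to store and add up the weights. Khardon, Roth and Servedio [5] showed that reproducing the predictions of Winnow is #P-hard, even in the propositional case.

Koriche [7] proposed to compile the weights. His learner keeps a family of features that is closed under intersection, and it stores a single weight for all the features with the same closure. The mistake bound is preserved, and the cost of a trial is essentially polynomial in the sizes of the lattices involved. He noted that the learner's lattice can be exponential, and he gave two reasons for optimism. Lattices tend to be small on average in experiments, and one might prune them by merging classes or by bounding the weights.

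These remarks raise a question that is not settled by hardness results for Winnow, or by examples of large concept lattices. Suppose that we know the target, and that we may choose the lattice and the weights as we please. How small can a correct hypothesis be?

We show that it can be only slightly smaller than the whole feature space. Assume that the vocabulary has one unary predicate per rule and, if there are $k\ge2$ variables, a binary predicate. One rule can always be represented with two closed features, but two rules can require $N/8^k$ (Theorem 1). Bounding the number of objects in an example by a constant $d$ gives some relief. For fixed $k$, fixed arity, $r\ge2$ and $d\ge2k$, the worst-case size on large vocabularies is $N^{1-\Theta(1/(rd))}$. The same holds in the propositional case $k=d=1$ (Theorem 2).

Our main result identifies the constant for one variable and $d\ge3$ (Theorem 3). The worst-case size is $N^{1-\Delta}$, where

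$$\Delta=\Big(\frac43+o(1)\Big)\Big(1-(1-1/r)^{1/(d-1)}\Big)\qquad\text{as } rd\to\infty .$$

The factor $4/3$ comes from closure under intersection. The size of a single congruence class would permit a factor of $2$. However, a correct hypothesis needs many classes that ignore different atoms, and any two of them generate further closed features.

We also treat random examples and a more liberal kind of pruning (Theorem 4). For every $\varepsilon>0$, we give a theory with a constant number of rules and a distribution on examples with a constant number of objects. On this distribution, any nonnegative weight function given by an inclusion-exclusion formula with fewer than $N^{1-\varepsilon}$ terms has error above $1/2-\varepsilon$. None of our bounds relies on a complexity assumption.

**Outline.** Section 2 defines closure-based classifiers and their size. Section 3 develops the combinatorics of congruence classes. Section 4 proves the lower bounds and the matching constructions. Section 5 discusses earlier work and open questions.

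## 2 Preliminaries

We first recall the logical setting of [7], and then we define the quantity under study. Logarithms are in base 2, and $Y+u$ and $Y-u$ abbreviate $Y\cup\{u\}$ and $Y\setminus\{u\}$. We write $h$ for the binary entropy function. For $\alpha\le1/2$, an $m$-element set has at most $2^{h(\alpha)m}$ subsets of size at most $\alpha m$.

### 2.1 Relational Logic

A *vocabulary* has $p$ predicate symbols, with arities between $1$ and $a$, and $k$ variables $\mathsf x_1,\dots,\mathsf x_k$. It has no function symbols. Its set of atoms is $\mathbf A$, and $n=|\mathbf A|\le pk^a$. A *feature* is a subset of $\mathbf A$, read as an existentially quantified conjunction. There are $N=2^n$ features. A *theory* is a disjunction of features, which we call its *rules*.

An *interpretation* $I$ consists of a nonempty finite set of objects and a set of ground atoms over them. It *satisfies* a feature $F$ if some substitution of objects for variables sends every atom of $F$ to a ground atom of $I$. The set of features satisfied by $I$ is $\mathbf F(I)$. The interpretation is *positive* for a theory if it satisfies some rule, and *negative* otherwise.

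The *canonical interpretation* $I(G)$ of a feature $G$ has the $k$ variables as objects and $G$ as its set of ground atoms. It satisfies every subset of $G$. When $k=1$, we identify an object with the set of atoms true of it. An interpretation then satisfies $F$ exactly when one of its objects contains $F$.

A vocabulary is *$r$-adequate* if it has more than $r$ predicates, at least $r$ of them are unary and, when $k\ge2$, at least one is binary.

### 2.2 Closure-Based Classifiers

A *classifier* consists of a nonnegative weight function $\Phi$ on features and a threshold $\theta>0$. It accepts $I$ when the *score*

$$W(I)=\sum_{F\in\mathbf F(I)}\Phi(F)$$

is at least $\theta$.

A *closure space* is a family $T$ of features that contains $\mathbf A$ and is closed under intersection. The *closure* $C_T(F)$ is the least member of $T$ that contains $F$. Features with the same closure form a *congruence class*. A classifier is *closure-based*, of *size* $|T|$, if $\Phi(F)$ depends only on $C_T(F)$. Equivalently, $\Phi(F)$ is determined by which members of $T$ contain $F$.

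Every hypothesis of closure-based Winnow has this form [7, Proposition 8]. Requiring $\theta=N$ or strictly positive weights would change nothing, since weights can be rescaled and zero weights can be raised slightly.

Let $s(r,d)$ be the least integer with the following property: every theory of at most $r$ rules has a closure-based classifier of size at most $s(r,d)$ that is correct on all interpretations with at most $d$ objects. We define the *saving* $\Delta(r,d)\in[0,1]$ by

$$s(r,d)=N^{1-\Delta(r,d)}.$$

Both quantities depend on the vocabulary. The phrase "for large $n$" means that all the other parameters, except $p$, are fixed first.

## 3 The Combinatorics of Congruence Classes

A feature that omits many atoms of a rule fires on many examples that narrowly miss the rule. In this section we show that a compact hypothesis cannot avoid such features. We examine one class at a time, then all classes together, and finally weight functions given by inclusion-exclusion.

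### 3.1 Cells

It is convenient to describe a feature by the atoms that it omits. Let $K$ be a set of $m$ atoms, and let $\mathcal U$ be a union-closed family of subsets of $K$ with $\varnothing\in\mathcal U$. For $Y\subseteq K$, let $\operatorname{int}(Y)$ be the largest member of $\mathcal U$ contained in $Y$. The *cell* of $Z\in\mathcal U$ is the family of all $Y$ with $\operatorname{int}(Y)=Z$. If $Y$ is in this cell, so is every set between $Z$ and $Y$. We put

$$\operatorname{free}(Y)=\{u\in K: u\notin\operatorname{int}(Y+u)\}.$$

This set shrinks as $Y$ grows. If $u\in\operatorname{free}(Y)$, then $Y+u$ lies in the same cell as $Y$.

A closure space $T$ gives the union-closed family $\mathcal U_T=\{K\setminus G:G\in T\}$. It contains $\varnothing$ and has at most $|T|$ members. The first property relates weights to cells.

**Proposition 1.** *Let $\Phi$ be closure-based on $T$, and let $\mathcal V$ be a family of subsets of $\mathbf A\setminus K$. Suppose that the features $F$ with $F\setminus K\in\mathcal V$ have positive total weight, and draw one of them with probability proportional to $\Phi(F)$. Then the law of $K\setminus F$ is a mixture of uniform distributions on cells of $\mathcal U_T$.*

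*Proof.* Write $F=V\cup(K\setminus Y)$ with $V\in\mathcal V$ and $Y\subseteq K$. A member $G$ of $T$ contains $F$ if and only if $V\subseteq G$ and $K\setminus G\subseteq\operatorname{int}(Y)$. Hence $\Phi(F)$ depends only on $V$ and $\operatorname{int}(Y)$. □

The next property says that when $\mathcal U$ is small, a typical member of any cell is large.

**Proposition 2.** *Let $Y$ be uniform in the cell of $Z$, and let $f=\max(0,\,m-|Z|-\lfloor\log|\mathcal U|\rfloor)$. Then $|Y\setminus Z|$ stochastically dominates a binomial variable with parameters $f$ and $1/2$. In particular,*

$$\mathbb E|Y|\ge\tfrac12\,(m-\log|\mathcal U|),$$

*and $\Pr[Y=\varnothing]\le1/2$ unless $|\mathcal U|=2^m$.*

*Proof.* Fix a member $Y$ of the cell, and let $D=K\setminus(Y\cup\operatorname{free}(Y))$. For $u\in D$, the set $\operatorname{int}(Y+u)$ meets $D$ exactly in $u$. The unions of these sets give $2^{|D|}$ distinct members of $\mathcal U$, so $|D|\le\lfloor\log|\mathcal U|\rfloor$.

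Let $w_j$ be the number of members of the cell with $|Y\setminus Z|=j$. For $j<f$, each of them can be extended by one atom inside the cell in at least $f-j$ ways. Each member of the next level arises in $j+1$ ways. Thus

$$(j+1)\,w_{j+1}\ge(f-j)\,w_j,$$

and $w_j/\binom fj$ is nondecreasing for $0\le j\le f$. The law of $|Y\setminus Z|$ therefore lies below the binomial law on an initial segment of values, and weakly above it afterwards. This gives the domination.

It follows that $|Y|$ dominates a binomial variable with parameters $m-\lfloor\log|\mathcal U|\rfloor$ and $1/2$, which yields the last two claims. □

*Example 1.* Let $B\subseteq K$ have $\delta m$ elements, and let $\mathcal U$ consist of all subsets of $K\setminus B$. Then $|\mathcal U|=2^{(1-\delta)m}$. The cell of $\varnothing$ consists of the subsets of $B$, whose mean size is $\delta m/2$. So Proposition 2 is tight. However, all these subsets lie in $B$, and an adversary who knows $B$ can hit them easily.

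### 3.2 Hitting All Cells at Once

The weakness seen in Example 1 is unavoidable. We now show that a single distribution on atoms raises the fraction $\delta/2$ to nearly $3\delta/4$ in every cell. For a function $g$ on $K$, we write $g(Y)=\sum_{u\in Y}g(u)$.

**Proposition 3.** *For each $\varepsilon\in(0,1/4)$ there is $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0)$ and all sufficiently large $m$. If $|\mathcal U|\le2^{(1-\delta)m}$, then there is a probability distribution $\pi$ on $K$ such that, for $Y$ uniform in any cell,*

$$\Pr\big[\pi(Y)\ge(3/4-2\varepsilon)\delta\big]\ge1-\varepsilon .$$

*Proof.* Call $Z\in\mathcal U$ *thin* if a uniform member $Y$ of its cell satisfies $|Y|<(3/4-\varepsilon)\delta m$ with probability greater than $\varepsilon$. We take

$$\pi(u)=\frac{1-\varepsilon}{m}+\varepsilon\,\pi_0(u),$$

where $\pi_0$ is a distribution to be chosen. The first summand suffices for every $Z$ that is not thin, so we may assume that thin sets exist.

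By Proposition 2 and Chebyshev's inequality, $|Y|\ge(\delta m+|Z|)/2-o(m)$ with probability $1-o(1)$, uniformly over cells. Hence, for large $m$, every thin $Z$ satisfies

$$|Z|\le(1/2-\varepsilon)\delta m. \tag{1}$$

Put $q=\delta^{2/3}$ and $\tau=\delta^{7/6}$.

*Step 1: the choice of $\pi_0$.* Fix a thin set $Z_0$. More than an $\varepsilon$ fraction of its cell consists of sets of size at most $\delta m$, so the cell has at most $2^{h(\delta)m}/\varepsilon$ members. With each member $Y$, it contains all sets between $Z_0$ and $Y$. Therefore every member satisfies

$$|Y\setminus Z_0|\le h(\delta)m+\log(1/\varepsilon)\le2h(\delta)m .$$

Let $Q$ contain each atom of $K$ independently with probability $q$, and define

$$g(u)=\Pr[u\in\operatorname{free}(Z_0\cup Q)].$$

The event in this definition depends only on $Q-u$. Hence the set

$$Q'=Q\cap\operatorname{free}(Z_0\cup Q)=Q\setminus\operatorname{int}(Z_0\cup Q)$$

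has mean size $q\,g(K)$. The set $Q'$ is disjoint from $Z_0$. Moreover, $\operatorname{int}(Z_0\cup Q')$ is contained in $\operatorname{int}(Z_0\cup Q)$, so it avoids $Q'$. Thus $Z_0\cup Q'$ is in the cell of $Z_0$, and $|Q'|\le2h(\delta)m$. We obtain $g(K)\le2h(\delta)m/q$, so we can choose a distribution $\pi_0$ with

$$\pi_0(u)\ge\frac{q\,g(u)}{2h(\delta)m}\quad\text{for all }u\in K. \tag{2}$$

*Step 2: every thin cell has free atoms of large $g$-weight.* Let $Z$ be any thin set, and let

$$\mathcal G=\{Y: Z\subseteq Y\subseteq K,\ g(\operatorname{free}(Y))\le\tau m\}.$$

Let $X$ be a uniform superset of $Z$ in $K$, independent of $Q$, and put $S=Z_0\cup Q\cup X$. Then

$$S\setminus\operatorname{int}(S)\subseteq\operatorname{free}(S)\subseteq\operatorname{free}(X)\cap\operatorname{free}(Z_0\cup Q).$$

For each fixed $X\in\mathcal G$, the mean size of $S\setminus\operatorname{int}(S)$ is therefore at most $\tau m$. Let $\mathcal S$ be the family of sets $S'\subseteq K$ with $|S'\setminus\operatorname{int}(S')|\le2\tau m$. Markov's inequality gives

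$$\Pr[S\in\mathcal S]\ge\tfrac12\Pr[X\in\mathcal G].$$

A set is determined by its interior and the remainder, so $|\mathcal S|\le2^{(1-\delta+h(2\tau))m}$. On the other hand, by (1), at least $(1-\delta+2\varepsilon\delta)m$ atoms lie outside $Z\cup Z_0$. Each of them belongs to $S$ independently with probability $(1+q)/2$. Consequently,

$$\sum_{S'}\Pr[S=S']^2\le\Big(\frac{1+q^2}{2}\Big)^{(1-\delta+2\varepsilon\delta)m}\le2^{-(1-\delta+2\varepsilon\delta-2q^2)m}.$$

If $\delta_0$ is small enough, then $h(2\tau)+2q^2\le\varepsilon\delta$. The Cauchy-Schwarz inequality now gives

$$\Pr[S\in\mathcal S]^2\le2^{-(2\varepsilon\delta-h(2\tau)-2q^2)m}\le2^{-\varepsilon\delta m}.$$

So $\Pr[X\in\mathcal G]\le\varepsilon/4$ for large $m$.

Among the supersets of $Z$, the family $\mathcal G$ is increasing and the cell of $Z$ is decreasing. The Harris-Kleitman inequality [4, 6] states that two such families are nonpositively correlated under the uniform measure. Hence, for $Y$ uniform in the cell of $Z$,

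$$\Pr[Y\in\mathcal G]\le\varepsilon/4. \tag{3}$$

*Step 3: from free atoms to omitted atoms.* Put $w=\varepsilon\tau m/4$, and let $E$ be the event $g(Y)\le w$. We claim that

$$\mathbb E\big[g(\operatorname{free}(Y))\,\mathbf 1_E\big]\le2w+1 .$$

The free atoms inside $Y$ contribute at most $w$. For the others, send each pair $(Y,u)$ with $g(Y)\le w$ and $u\in\operatorname{free}(Y)\setminus Y$ to the pair $(Y+u,u)$. This map is injective, the set $Y'=Y+u$ is in the cell, and $g(Y')\le w+1$. The pairs sent to a given $Y'$ have total $g$-weight at most $g(Y')$. So these atoms contribute at most $w+1$, which proves the claim.

By (3) and Markov's inequality, for large $m$,

$$\Pr[E]\le\frac\varepsilon4+\frac{2w+1}{\tau m}\le\varepsilon .$$

Outside $E$, inequality (2) gives

$$\pi(Y)\ge\frac{\varepsilon qw}{2h(\delta)m}=\frac{\varepsilon^2\delta^{11/6}}{8h(\delta)}.$$

Since $h(\delta)=O(\delta\log(1/\delta))$, this exceeds $\delta$ when $\delta_0$ is small enough. □

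### 3.3 Inclusion-Exclusion Formulas

An *expansion* of a set function $\Phi$ is an identity

$$\Phi(F)=\sum_{G\in\mathcal E}c_G\,\mathbf 1[F\subseteq G]$$

with real coefficients of either sign. Its *size* is $|\mathcal E|$. The family $\mathcal E$ need not be closed under intersection.

Möbius inversion on $T$ gives every closure-based weight function an expansion with $\mathcal E=T$. Expansions therefore include closure spaces, and they allow every closed feature with a zero coefficient to be discarded. In the propositional case, the score of an object $x$ is $\sum_G c_G2^{|G\cap x|}$. The size is then the number of support vectors for the monotone conjunction kernel of [5].

The next property shows that a short expansion cannot concentrate its weight on the top element.

**Proposition 4.** *Let $\psi$ be a function on the subsets of an $m$-element set $K$, with $\sum_F|\psi(F)|\le1$. For $0<\rho<1/2$, every expansion of $\psi$ has size at least*

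$$(1/2+\rho)^{-m}\,|\psi(K)|^{\log(1/\rho)} .$$

*Proof.* After intersecting its sets with $K$ and merging duplicates, we may assume that the expansion uses $s$ distinct subsets of $K$. Möbius inversion gives $|c_G|\le1$. Consider the polynomial

$$f(z)=\sum_F\psi(F)\,z^{m-|F|}=\sum_Gc_G\,z^{m-|G|}(1+z)^{|G|}.$$

The first expression shows that $f(0)=\psi(K)$ and that $|f|\le1$ on the unit disc. The second shows that $|f(z)|\le s(1/2+\rho)^m$ when $|z+1/2|\le\rho$.

The map $z(t)=(2t-1)/(2-t)$ preserves the unit disc and satisfies $z(1/2)=0$. For $|t|\le\rho$, we have $|z(t)+1/2|=3|t|/|4-2t|\le\rho$. Apply Hadamard's three-circles theorem to $f(z(t))$ with radii $\rho$, $1/2$ and $1$. It gives

$$|\psi(K)|\le\big(s(1/2+\rho)^m\big)^{1/\log(1/\rho)},$$

which is the claim. □

## 4 The Size of Closure-Based Hypotheses

We now apply these tools to relational theories. We first describe a hard theory. We then determine the order of the saving on bounded domains and its constant for one variable. We end with random examples.

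### 4.1 A Hard Theory

Take an $r$-adequate vocabulary, with unary predicates $\mathsf c_1,\dots,\mathsf c_r$ and, if $k\ge2$, a binary predicate $\mathsf e$. Let $L$ be the set of atoms $\mathsf e(\mathsf x_j,\mathsf x_j)$ if $k\ge2$, and let $L=\varnothing$ if $k=1$. Define

$$V_i=\{\mathsf c_i(\mathsf x_1),\dots,\mathsf c_i(\mathsf x_k)\},\qquad K=\mathbf A\setminus(L\cup V_1\cup\dots\cup V_r),\qquad R_i=K\cup V_i .$$

Then $m=|K|\ge n-(r+1)k$, and $m=n-r$ when $k=1$. The target is $T^*=\{R_1,\dots,R_r\}$.

The positive examples are $P_i=I(R_i)$. An atom outside $R_i$ has no true ground instance in $P_i$. So $\mathbf F(P_i)$ consists exactly of the subsets of $R_i$.

For $\mathbf u=(u_1,\dots,u_\ell)\in K^\ell$, let $J(\mathbf u)$ be the disjoint union of $I(K)$ and the $\ell$ interpretations $I((\mathbf A\setminus L)-u_j)$. It has $k(\ell+1)$ objects.

Each $J(\mathbf u)$ is negative. To see this, observe that a substitution satisfying $R_i$ must be a bijection onto one component. This is trivial for $k=1$. For $k\ge2$, it holds because $K$ contains $\mathsf e(\mathsf x_j,\mathsf x_{j'})$ for all $j\ne j'$, while $\mathsf e$ has no loops in $J(\mathbf u)$ and never joins two components. The component cannot be $I(K)$, where $\mathsf c_i$ is empty. Nor can it be another component, because $K$ is invariant under permutations of the variables and each other component lacks an atom of $K$.

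Fix a classifier, and let $M_i$ be the total weight of the subsets of $R_i$ that meet $V_i$. If $M_i>0$, draw such a subset $F$ with probability proportional to its weight, and put

$$Y_i=K\setminus F,\qquad\sigma_i(\mathbf u)=\Pr\big[Y_i\cap\{u_1,\dots,u_\ell\}\ne\varnothing\big].$$

Correct classification bounds the sum of these probabilities.

**Proposition 5.** *Suppose that a classifier rejects $J(\mathbf u)$ and accepts $P_i$ for all $i$ in a nonempty set $D$. Then $M_i>0$ for $i\in D$, and $\sum_{i\in D}\sigma_i(\mathbf u)<1$.*

*Proof.* Let $W_0$ be the total weight of the subsets of $K$. For $i\in D$,

$$W_0+M_i=W(P_i)>W(J(\mathbf u))\ge W_0,$$

so $M_i>0$. A subset of $R_i$ that omits $u_j$ is satisfied by the $j$-th additional component of $J(\mathbf u)$. The families counted by the different $M_i$ are disjoint. Hence

$$W_0+\sum_{i\in D}M_i\,\sigma_i(\mathbf u)\le W(J(\mathbf u))<W_0+\min_{i\in D}M_i ,$$

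and the result follows. □

A theory with one rule $R$ needs only the closure space $\{R,\mathbf A\}$: give weight $1$ to the subsets of $R$, weight $0$ to all other features, and take $\theta=2^{|R|}$. Our first theorem shows what a second rule can cost.

**Theorem 1.** *Over every $2$-adequate vocabulary with $k$ variables, there are a theory of two rules and three examples, each with at most $kn$ objects, such that every closure-based classifier correct on these examples has size at least $N/8^k$. For $k=1$, the size is at least $N/4$.*

*Proof.* Take $r=2$ and the examples $P_1$, $P_2$ and $J(\mathbf u)$, where $\mathbf u$ lists all of $K$. By Proposition 5, $\Pr[Y_i\neq\varnothing]<1/2$ for some $i$. Propositions 1 and 2 then force $|T|\ge|\mathcal U_T|=2^m$. □

*Example 2.* The Bongard vocabulary used in [7] has three unary and three binary predicates. With four variables it generates $2^{60}$ features. By Theorem 1, some theory of two rules over this vocabulary requires $2^{48}$ closed features.

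### 4.2 Bounded Domains

The negative example in Theorem 1 has many objects. When their number is bounded, the relevant quantity is

$$\beta(r,\ell)=1-(1-1/r)^{1/\ell}.$$

For $r\ge2$, it lies between $1/(r\ell)$ and $2/(r\ell)$. We begin with the lower bound on size.

**Proposition 6.** *For every $\eta>0$ there is $c_\eta$ with the following property. Let $r\ge2$ and $r\ell\ge c_\eta$, and let the vocabulary be $r$-adequate. For large $n$, every closure-based classifier that accepts all $P_i$ and rejects $J(\mathbf u)$ for all $\mathbf u\in K^\ell$ has size at least $N^{1-(4/3+\eta)\beta(r,\ell)}$.*

*Proof.* Write $\beta=\beta(r,\ell)$. Choose $\varepsilon\in(0,1/4)$, depending only on $\eta$, so that

$$\delta=\frac{1+4\varepsilon}{3/4-2\varepsilon}\,\beta<(4/3+\eta)\beta .$$

If $r\ell$ is large enough, then $\delta$ is smaller than both $1$ and the constant $\delta_0$ of Proposition 3.

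Suppose that $|T|\le2^{(1-\delta)m}$. Let $\pi$ be the distribution that Proposition 3 gives for $\mathcal U_T$, and draw $u_1,\dots,u_\ell$ independently from $\pi$. By Proposition 1, each $Y_i$ satisfies $\pi(Y_i)\ge(1+4\varepsilon)\beta$ with probability at least $1-\varepsilon$. Bernoulli's inequality and $r\ge2$ give

$$\big(1-(1+4\varepsilon)\beta\big)^\ell\le(1-1/r)^{1+4\varepsilon}\le(1-1/r)(1-4\varepsilon/r)\le1-\frac{1+2\varepsilon}{r}.$$

Therefore $\mathbb E\,\sigma_i(\mathbf u)\ge(1-\varepsilon)(1+2\varepsilon)/r\ge1/r$ for every $i$. Some $\mathbf u$ then has $\sum_i\sigma_i(\mathbf u)\ge1$, contrary to Proposition 5. Hence $|T|>2^{(1-\delta)m}$, and the result follows from $m\ge n-(r+1)k$. □

Examples with a single object need a different theory, because $J(\mathbf u)$ always has at least two components.

**Proposition 7.** *For one variable, $r\ge2$ and $n\ge2r$ unary predicates, $\log s(r,1)\ge(1-3/r)n-2r$.*

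*Proof.* Let $m$ be the largest multiple of $r$ not exceeding $n-r$. Choose atoms $c_1,\dots,c_r$ and a set $K$ of $m$ other atoms. Split $K$ into equal parts $K_1,\dots,K_r$. The rules are $R_i=(K\setminus K_i)+c_i$.

A random positive example is the object $R_i$, with $i$ uniform. A random negative example is the object $\mathbf A-u-c_j$, where $u$ is uniform in $K$ and $K_j$ is the part containing $u$. This object lacks the atom $c_j$ of $R_j$, and it lacks the atom $u$ of every other rule.

A correct classifier has a larger mean score on the positive examples than on the negative ones. We compare the contributions of the features. If $F\subseteq K$ and $F\subseteq R_j$, then $F$ fires on all negative examples with $u\in K_j$. So a subset of $K$ fires at least as often on the negative side as on the positive side.

Any other feature that fires on a positive example satisfies $c_i\in F\subseteq R_i$ for a unique $i$. It fires with probability $1/r$ on the positive side. It fires with probability at least $|Y|/m$ on the negative side, where $Y=(K\setminus K_i)\setminus F$.

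Hence, for some $i$, these features have positive total weight, and the weighted mean of $|Y|$ is less than $m/r$. Propositions 1 and 2, applied to $K\setminus K_i$, give

$$\tfrac12\big(m-m/r-\log|T|\big)<m/r .$$

Thus $\log|T|>(1-3/r)m$, and $n-2r<m\le n$ completes the proof. □

The next construction obtains a saving of the same order for every theory.

**Proposition 8.** *Let $t=rd+1$. If $p\ge t$, then $s(r,d)\le1+rt\,2^{\,n-\lfloor p/t\rfloor}$.*

*Proof.* There are $p$ atoms that mention only $\mathsf x_1$. Choose disjoint sets $B_1,\dots,B_t$ of $\lfloor p/t\rfloor$ such atoms. For each rule $R$ and each $j$, put one unit of weight on $R\setminus B_j$, and take $\theta=t$. Let $T$ consist of $\mathbf A$ and all subsets of these features. This is a closure space of the stated size. The features outside $T$ have closure $\mathbf A$ and weight zero, so the classifier is closure-based.

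A positive example scores at least $t$. Now consider a negative example. Suppose that $R\setminus B_j$ and $R\setminus B_{j'}$, with $j\ne j'$, are satisfied by substitutions that agree on $\mathsf x_1$. The second substitution makes $R\cap B_j$ true, so the first one does too. The first then satisfies $R$, which is impossible. Each rule therefore contributes at most $d$, and the score is at most $rd<t$. □

Together, these propositions determine the order of the saving.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, and suppose that $d\ge2k$ or that $k=d=1$. For $r$-adequate vocabularies with $k$ variables, arity at most $a$ and large $n$,*

$$\frac1{2k^a\,rd}\le\Delta(r,d)\le\frac{Ck}{rd}.$$

*Proof.* The left inequality follows from Proposition 8, since $p\ge n/k^a$ and $rd+1<2rd$.

For the right inequality with $d\ge2k$, put $\ell=\lfloor d/k\rfloor-1\ge d/(3k)$. Then $J(\mathbf u)$ has at most $d$ objects. If $r\ell\ge c_{2/3}$, Proposition 6 gives $\Delta\le2\beta(r,\ell)\le4/(r\ell)$. Otherwise, $\Delta\le1\le c_{2/3}/(r\ell)$.

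For $k=d=1$, each predicate gives a single atom and behaves as a unary predicate. Proposition 7 then gives $\Delta\le4/r$ for large $n$. □

### 4.3 The Exact Constant

For one variable, the factor $4/3$ in Proposition 6 is attained. The construction uses classes in which about $\delta n/2$ atoms are always omitted, and another $\delta n/2$ atoms are omitted with probability $1/2$. A typical feature thus omits $3\delta n/4$ atoms. One such class requires about $2^{(1-\delta)n}$ closed features, and so does the interaction of any two.

**Proposition 9.** *Let $k=1$, $r\ge2$ and $d\ge3$. If $0<\delta\le1/5$ and $\delta<\frac43\beta(r,d-1)$, then $\Delta(r,d)\ge\delta-2\delta^2-o(1)$ as $n\to\infty$.*

*Proof.* Put $\ell=d-1$ and $\beta=\beta(r,\ell)$. Since $\ell\ge2$,

$$r\beta\le\frac1{1+\sqrt{1-1/r}}<\frac35 ,$$

and so $r\delta<4/5$.

Consider any theory of at most $r$ rules $R_i$, and put $\gamma_i=1-|R_i|/n$. Call $R_i$ *long* if $\gamma_i<\delta$, and *short* otherwise. Let $K$ be the intersection of the long rules, or $\mathbf A$ if there are none. Put $\kappa=|K|/n$, and let $\Gamma$ be the sum of the $\gamma_i$ over the long rules. Then $\kappa\ge1-\Gamma>1/5$. For each long rule, let

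$$x_i=\frac{\delta-\gamma_i}{2\kappa}\le\frac12 .$$

Since $r\delta\le1$,

$$\sum_i2x_i\le\frac{r\delta-\Gamma}{1-\Gamma}\le r\delta. \tag{4}$$

*The blocks.* For each long rule $R_i$, draw $n$ independent *blocks*. A block $b$ consists of disjoint sets $Z_b,B_b\subseteq K$. Each atom of $K$ independently goes to $Z_b$ with probability $x_i$, to $B_b$ with probability $x_i$, and otherwise to neither. Put $G_b=R_i\setminus Z_b$. Let $\Phi_b$ be the uniform probability distribution on the features $F$ with $G_b\setminus B_b\subseteq F\subseteq G_b$.

Over the choice of the block and of $F$, each atom of $K$ is omitted independently with probability $3x_i/2$. Let $\varphi(y)=1-(1-y)^\ell$. By Hoeffding's inequality and a union bound over polynomially many events, we can fix the blocks so that the following properties hold, with error terms that do not depend on the theory.

1. For every block, $|G_b\setminus B_b|\le(1-\delta+o(1))n$.
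2. For any two different blocks, $|G_b\cap G_{b'}|\le(1-\delta+2\delta^2+o(1))n$.
3. For every $\mathbf u\in K^\ell$, the features that omit some $u_j$ have weight at most $\sum_i\varphi(3x_i/2)+o(1)$ under $\frac1n\sum_b\Phi_b$.

For the first property, the mean size is $(1-\gamma_i-2\kappa x_i)n=(1-\delta)n$. For the second, let the blocks belong to $R_i$ and $R_j$, possibly with $i=j$. The mean size divided by $n$ is at most

$$1-\max(\gamma_i,\gamma_j)-\kappa(x_i+x_j-x_ix_j)\le1-\delta+\frac{\delta^2}{4\kappa}\le1-\delta+2\delta^2 .$$

For the third, each rule $R_i$ contributes an average of $n$ independent variables in $[0,1]$, each of mean at most $\varphi(3x_i/2)$.

The function $\varphi$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$. So (4) gives

$$\sum_i\varphi(3x_i/2)\le r\,\varphi(3\delta/4)<r\,\varphi(\beta)=1 .$$

For large $n$, the weight in property 3 is therefore less than $1$.

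*The classifier.* Put $\theta=r2^{|K|}+1$ and

$$\Phi(F)=r\,\mathbf 1[F\subseteq K]+\frac1n\sum_b\Phi_b(F)+\theta\,\mathbf 1[F\text{ is a short rule}].$$

An example that satisfies a short rule is accepted. An example that satisfies a long rule receives $r2^{|K|}$ from the first term and at least $1$ from the second, so it is accepted too.

Consider a negative example with at most $d$ objects. It receives nothing from the third term. If no object contains $K$, its score is at most $r(2^{|K|}-1)+r<\theta$.

Suppose instead that some object contains $K$. A feature in the support of a block of $R_i$ contains $R_i\setminus K$. So an object containing $K$ contains no such feature, since it would then contain $R_i$. There are at most $\ell$ objects that do not contain $K$, and each lacks some atom $u_j\in K$. Every block feature that fires must omit one of these atoms. By property 3, the second term contributes less than $1$, and the example is rejected.

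*The closure space.* Let $T_0$ consist of $\mathbf A$ together with:

- all subsets of the short rules;
- all $G$ with $B_b\subseteq G\subseteq G_b$, for each block $b$;
- all subsets of $G_b\cap G_{b'}$, for each pair of different blocks.

This family is closed under intersection, and so is $T=T_0\cup\{G\cap K:G\in T_0\}$. By properties 1 and 2, $\log|T|\le(1-\delta+2\delta^2+o(1))n$.

It remains to check that $\Phi(F)$ is determined by which members of $T$ contain $F$. For the first term, $K\in T$. For the second, $\Phi_b(F)\ne0$ exactly when $F\subseteq G_b$ and $F\not\subseteq G_b-u$ for every $u\in G_b\setminus B_b$. All of these sets are in $T$. For the third, all subsets of a short rule are in $T$. □

We can now state the main result.

**Theorem 3.** *Consider vocabularies with one variable and $n$ unary predicates. For every $\eta>0$ there is a constant $c$ such that, whenever $r\ge2$, $d\ge3$ and $rd\ge c$, for large $n$,*

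$$\Big(\frac43-\eta\Big)\beta(r,d-1)\le\Delta(r,d)\le\Big(\frac43+\eta\Big)\beta(r,d-1).$$

*Proof.* We may assume that $\eta<1$. The right inequality is Proposition 6 with $\ell=d-1$. For the left one, write $\beta=\beta(r,d-1)$ and take $\delta=(4/3-\eta/2)\beta$. If $rd$ is large enough, then $\delta\le1/5$ and $2\delta^2<\eta\beta/2$. Proposition 9 gives the result. □

*Example 3.* For two rules and large $d$, the saving is asymptotic to $(4\ln2)/(3d)$. For fixed $d\ge3$ and large $r$, it is asymptotic to $4/(3r(d-1))$.

### 4.4 Random Examples and Pruning

So far the hypothesis had to be exactly correct, and its support had to be closed under intersection. We now remove both requirements. Return to the theory $T^*$ of Section 4.1. Let $\mathcal D$ be the distribution that returns, with equal probability, either a uniform $P_i$ or the example $J(\mathbf u)$ for a uniform $\mathbf u\in K^\ell$.

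**Theorem 4.** *Let $r\ge3$, let $\alpha=\ln(2r)/\ell\le1/4$, and let the vocabulary be $r$-adequate. For large $n$, if a classifier with nonnegative weights $\Phi$ has error at most $1/2-1/r$ under $\mathcal D$, then every expansion of $\Phi$ has size at least*

$$N^{1-4\alpha\log^2(1/\alpha)}.$$

*In particular, this bounds the size of every closure-based classifier with that error.*

*Proof.* The accuracy is at least $1/2+1/r$, so the classifier is correct with probability at least $2/r$ on each half of $\mathcal D$. It therefore accepts two positive examples, say $P_1$ and $P_2$. Moreover, the event $E$ that it rejects $J(\mathbf u)$ has probability at least $2/r$.

By Proposition 5, $\sigma_1(\mathbf u)+\sigma_2(\mathbf u)<1$ on $E$. Draw $Y_1$ and $Y_2$ independently of $\mathbf u$. For some $i\in\{1,2\}$,

$$\Pr[\text{no }u_j\text{ lies in }Y_i\mid E]>1/2 .$$

For a fixed set $Y$ with $|Y|>\alpha m$, the corresponding probability is at most $(r/2)e^{-\alpha\ell}=1/4$. Hence $\Pr[|Y_i|\le\alpha m]>1/4$. Some set $Y^*$ of size at most $\alpha m$ therefore satisfies $\Pr[Y_i=Y^*]\ge2^{-h(\alpha)m-2}$.

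For $F\subseteq K'=K\setminus Y^*$, put

$$\psi(F)=\Pr[Y_i=K\setminus F]=\frac1{M_i}\sum_{\varnothing\ne V\subseteq V_i}\Phi(F\cup V).$$

An expansion of $\Phi$ of size $s$ yields an expansion of $\psi$ of size at most $s$. Indeed, it suffices to replace $G$ by $G\cap K'$ and $c_G$ by $c_G(2^{|G\cap V_i|}-1)/M_i$.

Apply Proposition 4 on $K'$ with $\rho=\alpha$, and write $\lambda=\log(1/\alpha)\ge2$. Using $\log(1+2\alpha)\le3\alpha$ and $h(\alpha)\le2\alpha\lambda$, we get

$$\log s\ge(1-\alpha)(1-3\alpha)m-(2\alpha\lambda m+2)\lambda\ge(1-3\alpha\lambda^2)m-2\lambda .$$

Since $n-(r+1)k\le m\le n$, the result follows for large $n$. □

Suppose now that an online learner receives independent examples from $\mathcal D$ and uses nonnegative feature weights. At any trial where its hypothesis has an expansion below the bound of Theorem 4, it errs with probability greater than $1/2-1/r$. Pruning to that size therefore keeps the error this high forever.

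Unpruned closure-based Winnow makes only $O(rn)$ mistakes [7, 9]. Since $1/2-1/r\ge1/6$, the expected number of trials during which its lattice is below the bound is $O(rn)$. On this distribution, the lattice reaches the size in Theorem 4 after linearly many random examples in expectation.

## 5 Conclusions

The size of a closure lattice is constrained by the target, whatever the history of the learner. Over adequate vocabularies, two rules can require all but a factor $8^k$ of the feature space. For a fixed number of variables and a fixed arity, bounding the domain by $d\ge2k$ saves a fraction of order $1/(rd)$ of the exponent. For one variable and $d\ge3$, we obtained the asymptotically exact saving. A better update rule cannot improve these worst-case bounds, nor can a pruning step that returns a closure space.

**Related Work.** The framework, and the question of pruning it, are due to Koriche [7]. Grouping features of equal weight had earlier given efficient algorithms for geometric classes, in the work of Maass and Warmuth [10].

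The closest negative results that we know are those of Khardon, Roth and Servedio [5]. They prove that simulating Winnow over monotone conjunctions is #P-hard, using targets whose number of terms grows with the instance. They also prove that the kernel Perceptron can make exponentially many mistakes. Each of these results concerns a particular algorithm. Our bounds are unconditional, hold for a constant number of rules, and apply to every algorithm that uses the representation. Their hardness result, in turn, applies to every data structure for Winnow, so neither result contains the other.

Large concept lattices are well studied. Kuznetsov [8] showed that computing their size is #P-complete. Albano and Chornomaz [1] related their size to minimal generators and Boolean substructures, and the first paragraph of the proof of Proposition 2 is a version of that standard connection. These works concern the lattice of a given context, whereas we minimize over all lattices that support a correct classifier. Reimer's theorem [13] bounds the average size of the members of a union-closed family. Propositions 2 and 3 concern instead the members of each of its cells.

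The analytic method of Proposition 4 is borrowed. Similar uses of Hadamard's theorems appear in the work of Borwein, Erdélyi and Kós [2], and in the analyses of population recovery by De, O'Donnell and Servedio [3] and by Polyanskiy, Suresh and Wu [12].

**Perspectives.** The exact constant remains open for one or two objects, and for several variables. It is also open whether general expansions can save more than closure spaces, since Theorem 4 loses logarithmic factors.

Our results do not say that the targets are hard to learn by other means. Propositional theories with a constant number of rules are learnable in polynomial time through conjunctive normal forms [11]. Nor do the bounds cover negative feature weights, or the merging of classes into arbitrary sets.

One small change already removes the obstacle to representation when $k=1$. Allow the weight of $F$ to be $\mu^{|F|}$ times a function of its closure, with $\mu=rd$, and put

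$$\Phi(F)=\mu^{|F|}\sum_i(1+\mu)^{-|R_i|}\,\mathbf 1[F\subseteq R_i].$$

Positive examples score at least $1$. Negative examples with at most $d$ objects score at most $rd/(1+\mu)<1$. The closure space generated by the rules has at most $2^r$ members. Whether an online learner can efficiently find comparably small hypotheses of this kind is a natural next question.
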